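# The limits of adaptivity in discrete diffusion: Total and dual total correlation under general noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wainwright recently showed that product-reference diffusion samples a distribution on $\mathcal A^d$ in $O(\log d)$ steps if either its total correlation ($\mathsf{TC}$) or its dual total correlation ($\mathsf{DTC}$) is bounded. We determine what becomes of this guarantee when the coordinates are corrupted by an arbitrary Markov noise, and the stepsizes are chosen optimally for that noise. The two measures, which play symmetric roles in the product-reference theory, then separate. For a fixed alphabet size $q$, the worst-case number of steps is $\Theta(\log^2 d)$ under bounded $\mathsf{TC}$ and $\Theta(\log^q d)$ under bounded $\mathsf{DTC}$. For growing $q\le c\log d$, the first is $O(q^3\log^2 d)$, whereas the second is $(\Theta(\log d)/q)^q$. The lower bounds hold for the output distribution, with exact denoisers. We also construct a noise on only $2q+1$ states, together with a single target that is hard for every choice of stepsizes. When $q\asymp\log d$, this target has $\mathsf{DTC}=O(\log d)$ but requires $d^{\Omega(1)}$ steps.

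## 1 Introduction

A discrete diffusion model corrupts the coordinates of a random vector independently, and generates samples by undoing the corruption in a few parallel steps [AJH+21, CBD+22, LME24]. Each step ignores the conditional dependence among the coordinates. One therefore hopes that the number of steps is governed by the amount of dependence in the target, and only weakly by its dimension.

Wainwright [Wai26a] confirmed this for the noises that replace a symbol by a fresh draw from a fixed reference law. For a target $Z\in\mathcal A^d$ with $|\mathcal A|=q$, Corollaries 1 and 2 of that paper give Kullback–Leibler (KL) error $\varepsilon$ after

$$O\Big(\Big\{1+\frac{\min\{\mathsf{TC}(Z),\mathsf{DTC}(Z)\}}{\varepsilon}\Big\}\log\frac{dq}{\varepsilon}\Big)\tag{1}$$

steps, on a grid whose shape does not depend on the target. In that theory, $\mathsf{TC}$ and $\mathsf{DTC}$ are the integrals of one bivariate kernel over the two sides of its diagonal, and a single sandwich inequality controls both. These noises form a small part of the design space introduced by Austin et al. [AJH+21], which permits any sequence of transition matrices.

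### 1.1 Our contributions

We study two questions.

> **Q1:** How much of the guarantee (1) holds for every coordinatewise Markov noise?
>
> **Q2:** Where it fails, can it be restored by tuning the stepsizes to the target?

Theorem 1 answers **Q1**. For a fixed alphabet and a fixed accuracy, the step counts are as follows.

| | bounded $\mathsf{TC}$ | bounded $\mathsf{DTC}$ |
|---|---|---|
| product-reference noise [Wai26a] | $O(\log d)$ | $O(\log d)$ |
| worst noise, with its best grid | $\Theta(\log^2 d)$ | $\Theta(\log^q d)$ |

For growing alphabets, adaptation to $\mathsf{TC}$ has a price polynomial in $q$, whereas the price for $\mathsf{DTC}$ is $(\Theta(\log d)/q)^q$. The hard targets for $\mathsf{DTC}$ are built from mixtures of two i.i.d. laws, on which the sampler loses the smaller component.

Theorem 3 answers **Q2** in the negative. We construct a noise on $2q+1$ states that operates like an odometer, and one target for which every grid needs exponentially many steps in $q$.

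### 1.2 Related work

The measures $\mathsf{TC}$ and $\mathsf{DTC}$ go back to Watanabe [Wat60] and Han [Han78]. Guarantees in terms of them were first obtained for masking [CCL25, LZ25, DHW26a, ZC26, Wai26b]. Dmitriev, Huang and Wei [DHW26b] represent the discretization error for general forward processes, and bound it by $\mathsf{DTC}$ for uniform and remasking noise. Chen and Wang [CW26] obtain $\mathsf{DTC}$ bounds for uniform and Gaussian noise. These two papers and [Wai26a] are the closest to ours. Each controls the speed at which a particular noise destroys information, and Lemma 1 below is a finite-step version of their reduction. We know of no earlier guarantee of this type that covers all noises, and no earlier separation of the two measures in this setting.

Among lower bounds, Dmitriev et al. [DHW26a] show that $\tau$-leaping does not adapt under uniform noise. Xun and Price [XP26] and Chen and Wang [CW26] prove query lower bounds for approximate scores by hiding a critical window among many possible locations. We use the same pigeonhole principle. Their windows come from targets of large entropy, whereas ours are created by the noise and occur for targets with bounded dependence.

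We borrow three further ideas. Masking different symbols at different times appears in Shi et al. [SHW+24]. The log-determinant potential in Section 5.2.1 is familiar from linear bandits [APS11]. The argument in Section 5.2.2 is a quantitative form of the theorem of Halmos and Savage [HS49] that pairwise sufficiency implies sufficiency.

## 2 Overview: General noise and sampling

Throughout, $c$ and $C$ denote positive universal constants, and $H$ and $I$ denote entropy and mutual information in nats. We write

$$\mathsf{TC}(Z)=\sum_iH(Z_i)-H(Z),\qquad \mathsf{DTC}(Z)=H(Z)-\sum_iH(Z_i\mid Z_{-i}).$$

Both are nonnegative and additive over independent blocks. The first is the smallest KL divergence from $\mathbb P_Z$ to a product law. If the coordinates are independent given a variable $U$, then $\mathsf{DTC}(Z)\le H(Z)-H(Z\mid U)\le H(U)$.

### 2.1 Coordinatewise noise and the product sampler

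A *noise* for $\mathcal A$ is a family of stochastic matrices $\{W_{s,t}:0\le s\le t\le T\}$ on a finite set $\mathcal X\supseteq\mathcal A$, with $W_{t,t}$ the identity and $W_{r,s}W_{s,t}=W_{r,t}$. We require that $W_t:=W_{0,t}$ be continuous in $t$, and that all rows of $W_T$ equal one reference law $\nu$. Running this chain independently from each coordinate of $Z$ gives a process $X_t$ with $X_0=Z$.

Product-reference noise is the case $W_t(x,\cdot)=(1-t)\delta_x+t\nu$. We use the same noise for every coordinate, since otherwise left-to-right generation would be a special case.

Given a grid $T=t_0>t_1>\cdots>t_N=0$, the *product sampler* draws $\widehat X^0\sim\nu^{\otimes d}$, makes the updates

$$\mathcal L(\widehat X^{j+1}\mid\widehat X^j=x)=\bigotimes_{i=1}^d\mathcal L(X_{t_{j+1},i}\mid X_{t_j}=x),\tag{2}$$

and returns $\widehat Z=\widehat X^N$. This is the sampler of [Wai26a], with initialization and completion counted as steps. The update may be defined arbitrarily at states of probability zero; our examples never reach such states. The chain rule and data processing give

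$$D_{\mathrm{KL}}(\mathbb P_Z\|\mathbb P_{\widehat Z})\le\mathsf E:=\sum_{j=0}^{N-1}\mathsf{TC}(X_{t_{j+1}}\mid X_{t_j}).\tag{3}$$

We call $\mathsf E$ the *discretization error*.

### 2.2 Surviving and lost information

For vectors $m\in(0,\infty)^{\mathcal A}$ and $v\in\mathbb R^{\mathcal A}$, define

$$K_t(m,v):=\sum_{y\in\mathcal X}\frac{\big(\sum_xv_xW_t(x,y)\big)^2}{\sum_xm_xW_t(x,y)},\tag{4}$$

with $0/0=0$. If $Z_1\sim m$ and $v_x=m_xg(x)$, then $K_t$ is the second moment of $\mathbb E[g(Z_1)\mid X_{t,1}]$. Thus $K_t$ is continuous and nonincreasing in $t$. We regard it as the information about $g$ that survives to time $t$, and $K_0-K_t$ as the information lost.

For a step from $t$ to $s<t$, consider the two conditions

$$K_s-K_t\le\gamma\,\{K_0-K_s+\delta K_0\},\tag{5a}$$

$$K_s-K_t\le\gamma\,\{K_t+\delta K_0\}.\tag{5b}$$

The first keeps the lost information nearly constant in relative terms, and yields adaptation to $\mathsf{TC}$. The second does the same for the surviving information, and yields adaptation to $\mathsf{DTC}$.

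### 2.3 The geometry behind the exponents

Here is the intuition for the exponents $2$ and $q$. Suppose that symbol $x$ occurs about $\lambda_x$ times in the target. Each $\lambda_x$ can take about $\log d$ orders of magnitude.

Information is lost as soon as some two symbols reach the same state. Whether this happens to a noticeable extent depends on two of the counts, which leaves about $\log^2d$ cases per pair.

Information about one symbol survives as long as it occupies some state where no other symbol drowns it out. This depends on all $q$ counts at once, which leaves about $\log^qd$ cases. We construct noises that destroy the information in these cases one at a time, so that each case needs its own grid point.

## 3 Lower bounds and matching guarantees

### 3.1 The worst-case iteration complexity

For a given noise, consider the smallest $N$ such that some $N$-step grid achieves $D_{\mathrm{KL}}(\mathbb P_Z\|\mathbb P_{\widehat Z})\le1/100$ for every target on $\mathcal A^d$ with $\mathsf{TC}(Z)\le1$. Let $N^\star_{\mathsf{TC}}(d,q)$ be the supremum of this number over all noises. Define $N^\star_{\mathsf{DTC}}(d,q)$ in the same way.

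**Theorem 1.** *Whenever $2\le q\le c\log d$, we have*

$$c\log^2d\;\le\;N^\star_{\mathsf{TC}}(d,q)\;\le\;Cq^3\log^2d,\tag{6a}$$

$$\Big(\frac{c\log d}{q}\Big)^q\;\le\;N^\star_{\mathsf{DTC}}(d,q)\;\le\;\Big(\frac{C\log d}{q}\Big)^q.\tag{6b}$$

The proof is in Section 5.1. Both lower bounds also hold for constant error in total variation. In both constructions, each coordinate jumps at most twice and ends at a mask symbol.

### 3.2 A guarantee for every noise

The upper bounds follow from a more general statement. It does not depend on the size of $\mathcal X$, the jump rates or the reference law.

**Theorem 2.** *Fix any noise, let $D\ge1$ and $\varepsilon\in(0,1)$, and put $\ell=\log(dq/\varepsilon)$.*

*(a) There is a grid with at most $Cq^3\ell^2D/\varepsilon$ steps for which $\mathsf E\le\varepsilon$ on all targets with $\mathsf{TC}(Z)\le D$.*

*(b) There is a grid with at most $\{C(1+\ell/q)\}^qD/\varepsilon$ steps for which $\mathsf E\le\varepsilon$ on all targets with $\mathsf{DTC}(Z)\le D$.*

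Each grid takes equal increments of an explicit potential determined by the noise; see Section 5.2. The proof starts from the following reduction, established in Appendix A.

**Lemma 1.** *Let $\gamma,\delta\in(0,1)$. Suppose that every step satisfies (5a) for all $v$ and all probability vectors $m$ with entries at least $\delta/q$. Then*

$$\mathsf E\le\gamma\,\mathsf{TC}(Z)+3d\delta\log(eq/\delta).$$

*Under (5b), the same bound holds with $\mathsf{DTC}(Z)$ in place of $\mathsf{TC}(Z)$.*

For the discretization error, the factor $D/\varepsilon$ in part (b) is also necessary.

**Proposition 1.** *For integers $q\ge2$, $L,D\ge1$ and $d\ge D\,2^{240qL}$, there is a noise such that every $N$-step grid has*

$$\mathsf E\ge c\,D\,\frac{L^q}{L^q+N}$$

*on some target with $\mathsf{DTC}(Z)\le D$.*

The proof is in Appendix B. It follows that Theorem 2(b) is sharp in all four parameters, up to the constant in the base, when $q\le c\log d$, $D\le\sqrt d$ and $d^{-1/2}\le\varepsilon\le c$.

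## 4 Small state spaces and tuned grids

The lower bound (6b) uses many auxiliary states, and its hard target depends on the grid. The next result removes both features.

**Theorem 3.** *Let $q,L\ge2$ be integers with $L^q\ge1024$, and let $d\ge(2^{20}L)^{12qL}$. There are a noise on $2q+1$ states and a target $Z\in\mathcal A^d$ with $\mathsf{DTC}(Z)\le8q\log L$ such that every grid with $N\le L^q/2$ steps gives*

$$\|\mathbb P_Z-\mathbb P_{\widehat Z}\|_{\mathrm{TV}}\ge0.9.$$

The proof is in Section 5.3. For fixed $q$, the theorem gives a target with $\mathsf{DTC}=O(\log\log d)$ that needs $\Omega\big((\log d/\log\log d)^q\big)$ steps.

For $L=2$ and $d=2^{504q}$, the number of states and the dual total correlation are both $O(\log d)$, yet $d^{\Omega(1)}$ steps are needed. By (1), product-reference noise samples the same target in $O(\log^2d)$ steps. Since we may regard the entire state space as the data alphabet, this example needs no auxiliary states at all.

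## 5 Proofs

### 5.1 Proof of Theorem 1

The upper bounds follow from Theorem 2 and inequality (3). We prove the lower bounds.

#### 5.1.1 Preliminaries

A *transfer* is a stochastic matrix $M$ under which no state both sends mass to other states and receives mass from them. It defines a phase of unit length, in which $M$ is applied at a uniformly random time. This process is Markov: between times $\tau<\tau'$ of the phase, state $x$ moves to $y\ne x$ with probability

$$\frac{(\tau'-\tau)M(x,y)}{1-\tau+\tau M(x,x)}.$$

Hence any sequence of transfers that ends with all mass at a mask state $\star$ defines a noise. We call $W_t(x,y)$ the *mass of symbol $x$ in state $y$*.

A grid *skips* a phase if it has no point in the interior of that phase. A single step then crosses the entire phase.

We use constant coordinates to pad each target to dimension $d$. The sampler acts independently on independent blocks, so padding has no effect.

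Finally, we need a counting bound. For $k\in\mathbb Z^q$, write $|k|=\sum_xk_x$. If $u\in\mathbb Z^q$ and $B\ge2\cdot4^q$, then

$$\sum_{k\ne u,\ |k|\ge|u|}B^{-\max_x(k_x-u_x)}\le\frac{2\cdot4^q}{B}.\tag{7}$$

Indeed, the maximum is an integer $r\ge1$, and the numbers $r-(k_x-u_x)$ are nonnegative with sum at most $qr$. Each value of $r$ therefore accounts for at most $\binom{qr+q}{q}\le4^{qr}$ terms.

#### 5.1.2 The lower bound for dual total correlation

Let $m$ be a positive probability vector, and let $g$ have mean zero under $m$, with $|g|\le1/2$. Write $K_t=K_t(m,mg)$, and define a target and an event by

$$\mathbb P=(1-\pi)\,m^{\otimes n}+\pi\,\{m(1+g)\}^{\otimes n},\qquad E=\Big\{z:\prod_{i=1}^n(1+g(z_i))\ge1\Big\}.\tag{8}$$

**Lemma 2 (Loss of the smaller component).** *Let $\pi\le1/128$. Suppose that the grid has a step from $t$ to $s$ with*

$$nK_t\le10^{-6}\qquad\text{and}\qquad nK_s\ge150\log(200/\pi).\tag{9}$$

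*Then $\mathbb P(Z\in E)\ge0.99\pi$, whereas $\mathbb P(\widehat Z\in E)\le0.01\pi$.*

We prove this lemma in Section 5.1.3.

**The targets.** Take $\mathcal A=\{0,\dots,q-1\}$. We call $0$ the *signal* and the other symbols *controls*. A *cell* is a vector $k\in\{1,\dots,L\}^{\mathcal A}$. For an even integer $A\ge2^{20q}$ and $B=A^2$, set

$$\omega_0(k)=B^{-L-k_0},\qquad\omega_x(k)=B^{-4L-2k_0+k_x}\quad(x\ge1).\tag{10}$$

Since $L^q\le B^L$, we have $\sum_k\omega_x(k)\le1/2$ for every $x$.

For a cell $u$, define the even integers $\lambda_x=A/\omega_x(u)$. Let $\mathbb P_{u,\pi}$ be the target (8) with

$$n=\sum_x\lambda_x\le qA^{12L-1},\qquad m=\lambda/n,\qquad g(x)=\tfrac12\big(\mathbf 1\{x=0\}-m_0\big).$$

Substitution in (4) gives

$$4nK_t=S_t-\frac{\lambda_0^2}{n},\qquad\text{where }S_t:=\sum_y\frac{\{\lambda_0W_t(0,y)\}^2}{\sum_x\lambda_xW_t(x,y)}.\tag{11}$$

We record two facts about this expression.

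1. We have $\lambda_0^2/n\le\lambda_0^2/\lambda_1=AB^{u_1-2L}\le1/A$. Consequently, the mask contributes at most $2/A$ to $S_t$ once $W_t(1,\star)\ge1/2$.
2. We have $\lambda_x\omega_x(k)=AB^{2(u_0-k_0)+k_x-u_x}$ for every $x$. Consequently, a state holding the masses $\omega_x(k)$ contributes exactly $A/\sum_xB^{k_x-u_x}$.

**The noise.** Set $A=2^{20q}$, and introduce one state for each cell. The first transfer sends symbol $x$ to state $k$ with probability $\omega_x(k)$, and otherwise to $\star$. We then send the cell states to $\star$ one at a time, in nondecreasing order of $|k|$. Call the phase that removes state $u$ *phase $u$*.

Consider the target $\mathbb P_{u,\pi}$. At the beginning of phase $u$, state $u$ alone gives $S_t\ge A/q\ge2^{39}$. At the end, every remaining cell satisfies $k\ne u$ and $|k|\ge|u|$, so inequality (7) gives

$$S_t\le\frac2A+\frac{2\cdot4^q}{A}<10^{-6}.\tag{12}$$

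Since $K_t$ is monotone, any grid that skips phase $u$ satisfies (9) with $\pi=1/128$.

**Conclusion.** A grid with $N\le L^q$ steps skips some phase $u$. Take twenty independent copies of $\mathbb P_{u,1/128}$. Their total dimension is at most $A^{12L}=2^{240qL}$, and their dual total correlation is at most $20\log(128e)/128<1$.

By Lemma 2, the event that some copy lies in $E$ has probability at least $1-(1-0.99/128)^{20}>0.143$ under the target. Under the sampler its probability is below $0.002$. Pinsker's inequality then gives KL error greater than $1/100$. Choosing $L=\lfloor\log_2d/(240q)\rfloor$ proves the lower bound in (6b).

#### 5.1.3 Proof of Lemma 2

Let $\mathbb Q$ be the law of the noising process when $Z\sim m^{\otimes n}$. Define

$$r_{j,i}=1+\mathbb E_{\mathbb Q}[g(Z_i)\mid X_{t_j,i}],\qquad\Lambda_j=\prod_ir_{j,i},\qquad\pi_j=\frac{\pi\Lambda_j}{1-\pi+\pi\Lambda_j}\le2\pi\Lambda_j.$$

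Under $\mathbb Q$, the sequences $(r_{j,i})_j$ are independent martingales in $[1/2,3/2]$, with mean one and variance $K_{t_j}$. Put

$$\xi_{j,i}=\frac{r_{j+1,i}}{r_{j,i}}-1\in[-2/3,2],\qquad V_{j,i}=\operatorname{Var}_{\mathbb Q}(r_{j+1,i}\mid X_{t_j,i})\le\tfrac14.$$

The quantity $\pi_j$ is the posterior weight of the second component. Under that component, the reverse kernel of coordinate $i$ has density $1+\xi_{j,i}$ relative to its $\mathbb Q$-kernel. Thus the sampler's kernel (2) has relative density

$$\prod_{i=1}^n(1+\pi_j\xi_{j,i}).\tag{13}$$

Let $j_*$ be the index of the step in (9), so that $t=t_{j_*}$.

**Before the step.** We use the inequality $-\log(1+x)\le-x+x^2$, valid for $x\ge-2/3$, and the identity $\Lambda_j\xi_{j,i}=(r_{j+1,i}-r_{j,i})\prod_{l\ne i}r_{j,l}$. Up to index $j_*$, the KL divergence from $\mathbb Q$ to the sampler's path law is at most

$$\sum_{j<j_*}\sum_i\mathbb E_{\mathbb Q}[\pi_j^2\xi_{j,i}^2]\le4\pi^2n\sum_{j<j_*}(K_{t_{j+1}}-K_{t_j})(1+K_{t_j})^{n-1}\le5\cdot10^{-6}\pi^2.$$

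The two laws at index $j_*$ therefore differ by at most $0.002\pi$ in total variation.

Moreover, $\pi_{j_*}>1/32$ forces $\Lambda_{j_*}-1>1/(128\pi)$. Since $\operatorname{Var}_{\mathbb Q}(\Lambda_{j_*})\le2\cdot10^{-6}$, Chebyshev's inequality gives $\mathbb Q(\pi_{j_*}>1/32)\le0.001\pi$.

**During and after the step.** For $\xi\in[-2/3,2]$, we have

$$\sqrt{1+\xi}\le1+\frac\xi2-\frac{\xi^2}{16},\qquad\xi\big(\sqrt{1+\xi}-1\big)\le\xi^2.\tag{14}$$

Under $\mathbb Q$, each $\xi_{j,i}$ has conditional mean zero and conditional second moment at least $4V_{j,i}/9$. Write $\widehat{\mathbb E}$ for expectation under the sampler. Whenever $\pi_j\le1/32$, equations (13) and (14) imply

$$\widehat{\mathbb E}\big[\sqrt{\Lambda_{j+1}}\,\big|\,\widehat X^j\big]\le\sqrt{\Lambda_j}\,\prod_i\Big(1-\frac{V_{j,i}}{72}\Big).\tag{15}$$

If $\Lambda_j<1$, then $\pi_j\le\pi$. Hence $\sqrt{\Lambda_j}$, started at index $j_*+1$ and stopped when it first reaches $[1,\infty)$, is a nonnegative supermartingale for the sampler. Since $E=\{\Lambda_N\ge1\}$, the conditional probability of $E$ given $\widehat X^{j_*+1}$ is at most $\sqrt{\Lambda_{j_*+1}}$.

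Applying (15) at $j_*$, and then replacing the law at that index by $\mathbb Q$, we obtain

$$\mathbb P(\widehat Z\in E)\le0.003\pi+\mathbb E_{\mathbb Q}\Big[\sqrt{\Lambda_{j_*}}\prod_i\Big(1-\frac{V_{j_*,i}}{72}\Big)\Big]\le0.003\pi+e^{-n(K_s-K_t)/144}.$$

The last step uses the Cauchy–Schwarz inequality, independence, and $\mathbb E_{\mathbb Q}V_{j_*,i}=K_s-K_t$. By (9), the final term is at most $\pi/200$.

**The target.** Under the second component, the complement of $E$ has probability

$$\mathbb E_{\mathbb Q}[\Lambda_N\mathbf 1\{\Lambda_N<1\}]\le\mathbb E_{\mathbb Q}\sqrt{\Lambda_N}\le e^{-nK_0/16}\le0.01,$$

where we used (14) and $K_0\ge K_s$. ∎

#### 5.1.4 The lower bound for total correlation

We use only the symbols $0$ and $1$. Take cells $k\in\{1,\dots,L\}^2$, put $A=2^{40}$ and $B=A^2$, and now set $\omega_x(k)=B^{k_x-2L}$. Phase $k$ moves mass $\omega_x(k)$ from each state $x\in\{0,1\}$ to a new state $k$. This is feasible because $\sum_k\omega_x(k)\le1/2$. We order the phases by nondecreasing $|k|$, and finish by sending everything to $\star$.

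A grid with $N\le L^2$ steps skips some phase $u$. Set $\lambda_x=A/\omega_x(u)$, $n=\lambda_0+\lambda_1\le2^{160L}$ and $m=\lambda/n$. The target is the noisy parity

$$\mathbb P_Z(z)\propto m^{\otimes n}(z)\Big\{1+\tfrac12\prod_i(-1)^{z_i}\Big\}.$$

With $\mathbb Q$ as before, let $f_{t,i}=\mathbb E_{\mathbb Q}[(-1)^{Z_i}\mid X_{t,i}]$ and $\beta_t=\mathbb E_{\mathbb Q}f_{t,i}^2$. The function

$$\alpha_t:=n(1-\beta_t)=4\sum_y\frac{\lambda_0W_t(0,y)\,\lambda_1W_t(1,y)}{\lambda_0W_t(0,y)+\lambda_1W_t(1,y)}$$

is nondecreasing. Once filled, state $k$ contributes at most $4A\min_xB^{k_x-u_x}$, and state $u$ contributes $2A$. Inequality (7), applied to $-k$ and $-u$, shows that $\alpha_t\le128/A$ before phase $u$. After that phase, $\alpha_t\ge2A$.

In particular, the parity has mean of absolute value $\beta_T^{n/2}\le e^{-A}$ under $\mathbb Q$. Hence the target has density at most $2$ relative to $m^{\otimes n}$, so $\mathsf{TC}(Z)\le\log2$. It gives even parity probability at least $0.74$.

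Relative to $\mathbb Q$, the update of coordinate $i$ from $t$ to $s$ has density $1+\zeta\ge1/3$, where

$$\zeta=\frac{(f_{s,i}-f_{t,i})\prod_{l\ne i}f_{t,l}}{2+\prod_lf_{t,l}}.$$

This variable has mean zero and second moment at most $(\beta_s-\beta_t)\beta_t^{n-1}$. As in Section 5.1.3, the KL divergence from $\mathbb Q$ to the sampler's path law is at most

$$\sum_j(\alpha_{t_j}-\alpha_{t_{j+1}})\,e^{-\alpha_{t_j}/2}.$$

Let $t\to s$ be the step that crosses phase $u$. The earlier steps contribute at most $\int_{\alpha_t}^\infty e^{-x/2}dx\le2e^{-A}$. That step contributes at most $\alpha_te^{-\alpha_t/2}\le2Ae^{-A}$. The later steps contribute at most $\alpha_s\le128/A$.

The total is below $10^{-6}$, so the sampler gives even parity probability at most $0.51$. By Pinsker's inequality, its KL error exceeds $1/100$. Choosing $L=\lfloor\log_2d/160\rfloor$ completes the proof of Theorem 1. ∎

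### 5.2 Proof of Theorem 2

Set $\gamma=\varepsilon/(2D)$ and $\delta=\varepsilon^2/(144d^2q)$. Then $3d\delta\log(eq/\delta)\le6d\sqrt{q\delta}=\varepsilon/2$, and $\log(q/\delta)\le C\ell$. By Lemma 1, it suffices to construct grids satisfying (5a) and (5b), respectively.

Both constructions use one formula. Fix $s<t$. For states $y,y'$, write $w=W_s(\cdot,y)$ and $w'=W_t(\cdot,y')$, viewed as vectors indexed by $\mathcal A$. Orthogonality of martingale increments gives

$$K_s-K_t=\sum_{y,y'}W_{s,t}(y,y')\,\frac{\big(\langle v,w\rangle\langle m,w'\rangle-\langle v,w'\rangle\langle m,w\rangle\big)^2}{\langle m,w\rangle\,\langle m,w'\rangle^2}.\tag{16}$$

Terms with a zero denominator are omitted. Observe that each numerator is the square of a linear function of $m$.

#### 5.2.1 Dual total correlation

Put $b=e^q$ and $J=\lceil\log(q/\delta)/q\rceil$. Let $\mathcal N$ consist of the vectors in $\{1,b^{-1},\dots,b^{-J}\}^{\mathcal A}$ with largest entry one. Then $|\mathcal N|\le q(J+1)^{q-1}$.

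Condition (5b) is invariant under scaling of $m$, so we may assume that $m$ has largest entry one. Rounding its entries up or down expresses $m$ as a convex combination of points $\bar m\in\mathcal N$ with $m/b\le\bar m\le bm$. The numerators in (16) are convex in $m$, and each denominator changes by a factor of at most $b^3$. Therefore

$$(K_s-K_t)(m,v)\le b^3\max_{\bar m}\,(K_s-K_t)(\bar m,v),$$

where the maximum runs over these rounded points. Also, $K_\tau(\bar m,v)\le bK_\tau(m,v)$ at every time $\tau$. It is thus enough to obtain (5b) on $\mathcal N$, with $\gamma/b^4$ in place of $\gamma$.

Write $K_t(m,v)=v^{\mathsf T}G_t(m)v$, and define

$$\Psi(t)=\sum_{m\in\mathcal N}\log\det\big(G_t(m)+\delta G_0(m)\big).$$

The matrices $G_t(m)$ are continuous and decrease in the semidefinite order, and $G_0(m)$ is positive definite. Each summand therefore decreases, by a total of at most $q\log(1+1/\delta)\le q^2J$.

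Choose a grid on which $\Psi$ changes by at most $\eta=\gamma/(2b^4)$ per step. For a given step, the eigenvalues of $G_s+\delta G_0$ relative to $G_t+\delta G_0$ are at least one, and their product is at most $e^\eta$. Each is therefore at most $e^\eta\le1+\gamma/b^4$, as required. The number of steps is at most

$$\big\lceil2q^3e^{4q}(J+1)^q/\gamma\big\rceil\le\{C(1+\ell/q)\}^q\,D/\varepsilon.$$

#### 5.2.2 Total correlation

For a pair $P=\{x,x'\}$ of symbols, define

$$e^P_t(m)=\sum_y\frac{m_xW_t(x,y)\,m_{x'}W_t(x',y)}{m_xW_t(x,y)+m_{x'}W_t(x',y)},\qquad m_P=\min\{m_x,m_{x'}\}.$$

This is the lost information $K_0-K_t$ for the two-letter alphabet $P$ and $g=(1,0)$. It lies in $[0,m_P]$. Put

$$\sigma_P=m_xw_x+m_{x'}w_{x'},\qquad\sigma'_P=m_xw'_x+m_{x'}w'_{x'},\qquad\Delta_P=m_xm_{x'}(w_xw'_{x'}-w'_xw_{x'}).$$

On the alphabet $P$, formula (16) reads

$$e_t^P-e_s^P=\sum_{y,y'}W_{s,t}(y,y')\,\frac{\Delta_P^2}{\sigma_P\,(\sigma_P')^2}.\tag{17}$$

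**Reduction to pairs.** Write $v=mg$ and $g_P=g(x)-g(x')$. The quantity squared in (16) equals $\sum_Pg_P\Delta_P$. We apply the Cauchy–Schwarz inequality with the weights $\sigma_P$, whose sum is $(q-1)\langle m,w\rangle$. Since $\langle m,w'\rangle\ge\sigma'_P$, this yields

$$K_s-K_t\le q\sum_Pg_P^2\,(e_t^P-e_s^P).\tag{18}$$

On the other hand, $K_0-K_s=\sum_y\min_f\sum_xm_xW_s(x,y)(g(x)-f)^2$. Keeping only the two symbols in $P$ gives the first of the bounds

$$g_P^2\,e_s^P\le K_0-K_s,\qquad g_P^2\,m_P\le2K_0.\tag{19}$$

The second follows from $K_0=\sum_xm_xg(x)^2$.

**The grid.** For each $P$, consider the weights $(1,2^{-j})$ and $(2^{-j},1)$ with $0\le j\le\lceil\log_2(q/\delta)\rceil$. Let $\Psi_P(t)$ be the sum of $\log(e_t^P+\delta m_P)$ over these weights. This function is continuous and nondecreasing, with total increase at most $C\ell^2$. Choose a grid on which $\sum_P\Psi_P$ changes by at most $\gamma/(16q)$ per step. It has at most $Cq^3\ell^2/\gamma$ steps.

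Fix a step, and let $\eta_P$ be the change in $\Psi_P$. Scale the pair $(m_x,m_{x'})$ so that its larger entry is one, and round the smaller entry down to a power of two. By (17), the increment before rounding is at most four times the increment after rounding. Rounding can only decrease $e_s^P$ and $m_P$. Consequently,

$$e_t^P-e_s^P\le4(e^{\eta_P}-1)(e_s^P+\delta m_P)\le8\eta_P\,(e_s^P+\delta m_P).$$

Combining this bound with (18) and (19), we find

$$K_s-K_t\le8q\Big(\sum_P\eta_P\Big)(K_0-K_s+2\delta K_0)\le\gamma\,(K_0-K_s+\delta K_0),$$

which is (5a). ∎

### 5.3 Proof of Theorem 3

We use the masses (10) and the targets $\mathbb P_{u,\pi}$ of Section 5.1.2, now with $A=(2^{20}L)^q$. The idea is to remove the cells in lexicographic order, while storing the waiting cells in only $q$ groups.

#### 5.3.1 The odometer

The states are $\mathcal A\cup\{R_1,\dots,R_q,\star\}$, and we write $R_0$ for the signal state $0$. Order the cells lexicographically, with digit $0$ the most significant. For a cell $u$, define

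$$\mathcal G_a(u)=\{k:k_x=u_x\text{ for }x<a,\ k_a>u_a\}\quad(0\le a<q),\qquad\mathcal G_q(u)=\{u\}.$$

In *configuration $u$*, state $R_a$ holds the signal mass $\mu_a=\sum_{k\in\mathcal G_a(u)}\omega_0(k)$. It holds mass $\mu_a\rho_{a,x}$ of each control $x$, where

$$\rho_{a,x}=\frac{\omega_x(u)}{\omega_0(u)}\times\begin{cases}1&\text{if }x<a,\\ B&\text{if }x=a,\\ 0&\text{if }x>a,\end{cases}\qquad\frac{\omega_x(u)}{\omega_0(u)}=B^{u_x-u_0-3L}.\tag{20}$$

In particular, $R_q$ holds exactly the masses $\omega_x(u)$. *Phase $u$* starts from configuration $u$ and sends $R_q$ to $\star$.

We next show how to reach the configuration of the successor $u'$. Let $a$ be the digit that increases. Then $u'_a=u_a+1$, while $u_x=L$ and $u'_x=1$ for $x>a$. After phase $u$, the states $R_{a+1},\dots,R_q$ are empty. The states $R_0,\dots,R_{a-1}$ already have the contents required for $u'$. Moreover, $\mathcal G_a(u)$ is the disjoint union of $\mathcal G_a(u'),\dots,\mathcal G_q(u')$. We make two transfers.

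1. Move fractions of $R_a$ to $R_{a+1},\dots,R_q$ so that all signal masses are correct for $u'$. Each part inherits the old ratios $\rho_{a,x}$.
2. Add mass from the control states to bring these ratios up to their values for $u'$.

No ratio needs to decrease. If $a=0$, all inherited ratios vanish. If $a\ge1$, then $u_0'=u_0$, and the ratios for $x<a$ are unchanged. The inherited ratio for $x=a$ is $\omega_a(u')/\omega_0(u')$, which is at most its required value. The inherited ratios for $x>a$ vanish.

The noise starts by sending half of each control to $\star$, along with all of the signal except for mass $\sum_k\omega_0(k)$. The two transfers above, with $a=0$, then produce the first configuration. After the last cell, everything is sent to $\star$.

The control states never run out of mass. Every ratio in (20) is at most $B^{-2L}$, and withdrawn control mass is discarded only together with the corresponding signal mass. Thus each control state supplies at most $B^{-2L}<1/2$ in total.

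#### 5.3.2 Completing the proof

Consider the sum $S_t$ in (11) for the target $\mathbb P_{u,\pi}$. At the beginning of phase $u$, state $R_q$ contributes $A/q$.

At the end of that phase, $R_q$ is empty and the control states hold no signal. For $1\le a<q$, we have $\mu_a\le L^q\omega_0(u)$ and $\lambda_a\rho_{a,a}=B\lambda_0$. Hence $R_a$ contributes at most

$$\frac{\lambda_0^2\,\mu_a}{\lambda_a\,\rho_{a,a}}=\frac{\lambda_0\mu_a}{B}\le\frac{L^q}{A}.$$

State $R_0$ contributes $\lambda_0\mu_0\le L^q/A$, because $\mu_0\le L^q\omega_0(u)/B$. Including the mask, we obtain $S_t\le(qL^q+2)/A<10^{-6}$.

Set $\pi=8/L^q\le1/128$. Since $(A/q-1)/4\ge150\log(25L^q)$, Lemma 2 applies to $\mathbb P_{u,\pi}$ whenever phase $u$ is skipped.

Let $Z$ consist of independent blocks with laws $\mathbb P_{u,\pi}$, one for every cell $u$. Its dimension is at most $qL^qA^{12L-1}\le A^{12L}$, and

$$\mathsf{DTC}(Z)\le L^q\,\pi\log(e/\pi)\le8q\log L.$$

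A grid with $N\le L^q/2$ steps skips the phases of at least $L^q/2$ cells. Consider the event that the block of some skipped cell lies in its set $E$. By Lemma 2, this event has probability at least $1-e^{-3.96}>0.98$ under the target, and at most $0.08$ under the sampler. ∎

## 6 Discussion

The adaptivity of product-reference diffusion extends to every coordinatewise Markov noise, but its two halves have very different costs. Adaptation to total correlation requires tracking lost information, which can be done one pair of symbols at a time. Adaptation to dual total correlation requires tracking surviving information, and Theorem 1 shows that the resulting exponent $q$ cannot be reduced. By Theorem 3, this second form of adaptivity can already fail on alphabets of logarithmic size. Thus, a general theory with a polynomial price for $\mathsf{DTC}$ must place some restriction on the noise.

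Our lower bounds use noises constructed for the purpose. They apply to the sampler (2) on deterministic grids, and we make no claim about other algorithms that use the same denoisers. We have not optimized the numerical constants. Two quantitative questions remain open: the correct power of $q$ in (6a), and whether the $\log\log d$ losses following Theorem 3 are necessary on $O(q)$ states.

## Appendix A: Proof of Lemma 1

**Two identities.** If $Y'$ is obtained from $Y$ through independent coordinatewise channels, then

$$\mathsf{TC}(Y)-\mathsf{TC}(Y')=\mathsf{TC}(Y\mid Y')+\sum_iI(Y_i;Y'_{-i}\mid Y'_i),\tag{21a}$$

$$\mathsf{DTC}(Y)-\mathsf{DTC}(Y')=\mathsf{DTC}(Y\mid Y')+\sum_iI(Y'_i;Y_{-i}\mid Y'_{-i}).\tag{21b}$$

Both follow from $H(Y\mid Y')=H(Y)+\sum_iH(Y_i'\mid Y_i)-H(Y')$. For the first, substitute

$$H(Y'_i\mid Y_i)=H(Y_i\mid Y'_i)+H(Y'_i)-H(Y_i).$$

For the second, use

$$H(Y_i\mid Y_{-i},Y')=H(Y_i\mid Y_{-i})+H(Y'_i\mid Y_i)-H(Y'_i\mid Y_{-i}).$$

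Define $\phi_{ij}(\tau)=I(X_{\tau,i};X_{t_{j+1},-i}\mid X_{t_j,-i})$. The chain rule bounds the $j$th term of $\mathsf E$ by $\sum_iI(X_{t_{j+1},i};X_{t_{j+1},-i}\mid X_{t_j})$. By the Markov property, this gives

$$\mathsf E\le\sum_{i,j}\{\phi_{ij}(t_{j+1})-\phi_{ij}(t_j)\}.\tag{22}$$

Next apply (21a) to $(Z,X_{t_{j+1}})$ conditionally on $X_{t_j}$. The channel remains coordinatewise under this conditioning, so

$$\sum_i\{\phi_{ij}(0)-\phi_{ij}(t_{j+1})\}\le\mathsf{TC}(Z\mid X_{t_j})-\mathsf{TC}(Z\mid X_{t_{j+1}}).$$

Similarly, (21b) gives $\sum_i\phi_{ij}(t_j)\le\mathsf{DTC}(X_{t_{j+1}})-\mathsf{DTC}(X_{t_j})$. Summing over $j$ yields

$$\sum_{i,j}\{\phi_{ij}(0)-\phi_{ij}(t_{j+1})\}\le\mathsf{TC}(Z),\qquad\sum_{i,j}\phi_{ij}(t_j)\le\mathsf{DTC}(Z).\tag{23}$$

These are finite-grid counterparts of the two half-plane integrals in [Wai26a, Proposition 1].

**Smoothing one coordinate.** Fix $i$, drop it from the notation for $\phi$, and write $U_j=X_{t_j,-i}$. Let $\Xi$ be an independent Bernoulli$(\delta)$ variable. Let $\widetilde Z$ equal $Z_i$ if $\Xi=0$, and an independent uniform symbol otherwise. Run the noise from $\widetilde Z$ to obtain $\widetilde X_\tau$, and put $\widetilde\phi_j(\tau)=I(\widetilde X_\tau;U_{j+1}\mid U_j)$.

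Expanding $I(\Xi,\widetilde X_\tau;U_{j+1}\mid U_j)$ in both orders gives

$$(1-\delta)\phi_j(\tau)=\widetilde\phi_j(\tau)+I(\Xi;U_{j+1}\mid U_j,\widetilde X_\tau).$$

Thus $\widetilde\phi_j\le\phi_j$. At $\tau=t_{j+1}$, the last term is at most

$$H(\Xi\mid U_j,\widetilde X_{t_j})-H(\Xi\mid U_{j+1},\widetilde X_{t_{j+1}}),$$

which telescopes over $j$. Also, $\phi_j(\tau)\le\phi_j(0)$ and $\sum_j\phi_j(0)\le\log q$. The gaps $\kappa_j=\phi_j(t_{j+1})-\widetilde\phi_j(t_{j+1})$ therefore satisfy

$$\sum_j\kappa_j\le\delta\log q+H(\Xi)\le\delta\log(eq/\delta).\tag{24}$$

**Applying the hypothesis.** Let $p$ and $p'$ be the laws of $\widetilde Z$ given $U_{j+1}$ and $U_j$, respectively. Their entries are at least $\delta/q$. Taylor's formula for the KL divergence gives

$$\widetilde\phi_j(\tau)=\mathbb E\int_0^1(1-\theta)\,K_\tau\big(p'+\theta(p-p'),\,p-p'\big)\,d\theta.$$

Hence $\widetilde\phi_j$ inherits whichever of (5a) and (5b) is assumed. Returning to $\phi_j$, we obtain

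$$\phi_j(t_{j+1})-\phi_j(t_j)\le2\kappa_j+\delta\phi_j(0)+\gamma\times\begin{cases}\phi_j(0)-\phi_j(t_{j+1})&\text{under (5a)},\\ \phi_j(t_j)&\text{under (5b)}.\end{cases}$$

Summing over $i$ and $j$ and using (22)–(24) completes the proof. ∎

## Appendix B: Proof of Proposition 1

Use the noise of Section 5.1.2 and the target $\mathbb P_{u,1/2}$. We first show that

$$\mathsf{TC}(X_s\mid X_t)\ge c\,\{n(K_s-K_t)\}^2\qquad\text{whenever }s<t\text{ and }nK_s\le\tfrac1{10}.\tag{25}$$

We adopt the notation of Section 5.1.3 for the step from $t$ to $s$, writing $\pi_t$ for the posterior weight. Split the coordinates into two equal halves. For half $h\in\{1,2\}$, let $\Lambda^{(h)}$ be the product of the $r_i$ at time $t$, let $\rho_h$ be the product of the $1+\xi_i$, and let $V^{(h)}$ be the sum of the $V_i$.

Given $X_t$, the law of $X_s$ and the product of its two half-marginals have the $\mathbb Q$-densities

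$$F=1-\pi_t+\pi_t\rho_1\rho_2,\qquad F'=\prod_h(1-\pi_t+\pi_t\rho_h).$$

Both are at most $(1+\rho_1)(1+\rho_2)$, and their difference is $\pi_t(1-\pi_t)(\rho_1-1)(\rho_2-1)$. The KL divergence dominates $\int(\sqrt F-\sqrt{F'})^2$, and is therefore at least

$$\frac{\pi_t^2(1-\pi_t)^2}{4}\prod_h\mathbb E_{\mathbb Q}\Big[\frac{(\rho_h-1)^2}{1+\rho_h}\,\Big|\,X_t\Big]\ge\pi_t^2(1-\pi_t)^2\prod_h\big(1-e^{-V^{(h)}/36}\big).$$

Here we used $(\rho-1)^2/(1+\rho)\ge(\sqrt\rho-1)^2$ and inequality (14).

Let $\Omega_h$ be the event that $\Lambda^{(h)}\in[1/4,9/4]$ and $V^{(h)}\le2$. On $\Omega_1\cap\Omega_2$, the preceding bound is at least $cV^{(1)}V^{(2)}$. The target law of $X_t$ has $\mathbb Q$-density at least $1/2$. Since total correlation dominates the mutual information between the halves,

$$\mathsf{TC}(X_s\mid X_t)\ge c\prod_h\mathbb E_{\mathbb Q}\big[V^{(h)}\mathbf 1_{\Omega_h}\big].$$

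Fix a coordinate $i$ in half $h$. The event $\Omega_h$ holds if, over the other coordinates of that half, the product of the $r_l$ lies in $[1/2,3/2]$ and the sum of the $V_l$ is at most one. This condition is independent of coordinate $i$. By the inequalities of Chebyshev and Markov, it fails with probability at most $4(e^{1/20}-1)+1/20<1/2$. Thus $\mathbb E_{\mathbb Q}[V^{(h)}\mathbf 1_{\Omega_h}]\ge n(K_s-K_t)/4$, which proves (25).

Now put $x_j=\min\{nK_{t_j},1/10\}$. By the conditional form of (21a), ending a step early can only decrease its error. We may therefore cut any step at the time when $nK_\tau=1/10$, and conclude that $\mathsf E\ge c\sum_j(x_{j+1}-x_j)^2$.

Some phase $u$ contains at most $N/L^q$ grid points in its interior. At most $1+N/L^q$ steps meet that interior, and by Section 5.1.2 their increments $x_{j+1}-x_j$ sum to at least $1/10-10^{-6}$. The Cauchy–Schwarz inequality gives $\mathsf E\ge cL^q/(L^q+N)$ for $\mathbb P_{u,1/2}$. Taking $D$ independent copies multiplies this error by $D$, and gives dual total correlation at most $D\log2$. ∎
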